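# Additive Neural Networks with General Activations: Minimal Depth and Optimal Rates without Multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive neural networks save energy by replacing the inner product in each neuron with the ef-operator, which uses only signs and additions. Afrasiyabi et al. proved that these networks are dense in $L^1$ for the identity and ReLU activations. Their proof keeps one multiplication per neuron and gives no rate, and they left general activations open. In this paper, we settle that question for all locally bounded Borel activations: density holds exactly when the activation is not almost everywhere constant. We find the minimal depth in every case. We then remove the remaining multiplications. For a locally absolutely continuous activation, the resulting networks are universal on the unit cube exactly when the activation has no period shorter than one. Finally, for the usual Lipschitz activations, such networks of size $N$ approximate $r$-smooth functions of $n$ variables with $L^p$ error $O(N^{-2r/n})$. For piecewise polynomial activations, no network of that size has a better rate, even with multiplications.

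## 1. Introduction

Neural networks increasingly run on devices with a small energy budget, where a multiplication costs much more than an addition. It is therefore natural to ask how much approximation power a network loses when it may not multiply.

Afrasiyabi et al. [1] introduced the additive neural network for this setting. Each neuron combines its inputs by the ef-operator and then multiplies the result by a scaling coefficient. Their main theorem states that these networks, with a linear output layer, are dense in $L^1([0,1]^n)$ for the identity and ReLU activations. The construction has four hidden layers. They leave other activations to future work, although their experiments include the sigmoid and tanh. They also caution that removing the scaling coefficients may reduce the class of representable functions.

In this paper, we strengthen their theorem in three ways.

- **All activations and minimal depth** (Proposition 4.1). We classify the universal activations and determine how many hidden layers each one needs. For $n\ge2$, the answer is two for ReLU, the sigmoid and tanh, and three for the identity.
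- **No multiplications** (Proposition 4.4). Neither the scaling coefficients nor the linear output layer is needed. Among locally absolutely continuous activations, a short period is the only obstruction.
- **Optimal rate** (Proposition 4.6). Networks without multiplications attain the rate $N^{-2r/n}$, which is the best possible rate of conventional ReLU networks.

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 states and proves the three results. Section 5 concludes and lists what remains open.

## 2. Related Work

Leshno et al. [2] showed that conventional networks with one hidden layer are universal exactly for non-polynomial activations. Lemma 4.2 is their smoothing argument in dual form. Kidger and Lyons [3] showed that depth makes non-affine polynomial activations universal too. The obstruction in Lemma 4.3 is familiar from the theory of ridge functions [4].

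Chen et al. [5] proved universality for AdderNets, which use a different operation together with batch normalization. Khan [6] considered weights in $\{0,\pm1\}$, with two types of tanh neurons that differ by an irrational multiplier. Beknazaryan [7] approximated Hölder functions by ReLU networks with binary or ternary weights.

Borodin [8] and Borodin and Shklyaev [9] studied the density of sums of shifts of one function. The idea of imitating real coefficients by many small increments, used in Lemma 4.5, comes from that subject.

Yarotsky [10] and Yarotsky and Zhevnerchuk [11] obtained the optimal rate $N^{-2r/n}$ for conventional ReLU networks. Siegel [12] extended it to Sobolev and Besov classes, and Nagler [13] gave the exact dependence on width and depth. Zhang, Lu and Zhao [14] transferred ReLU rates to many other activations. That transfer rescales neurons by factors that grow with the accuracy, so it is unavailable without multiplications.

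Our rate proof uses several known ideas:

- bit extraction, due to Bartlett, Maiorov and Meir [15];
- its realization by a dynamical system [11];
- a multiscale expansion, as in [12];
- the square-root saving that real constants give for Boolean functions (see Turán and Vatan [16]).

The lower bound adapts the VC-dimension argument of [12]. The new point in Proposition 4.6 is that the rate is reached for general activations with no multiplications and no logarithmic loss.

## 3. The Energy Efficient Operator

With $\operatorname{sign}0=0$, the ef-operator of [1] is

$$\mathbf x\diamond\mathbf w=\sum_i\big(\operatorname{sign}(w_i)\,x_i+w_i\operatorname{sign}(x_i)\big).$$

It acts on a matrix column by column. Let $I_n=[0,1]^n$. An additive network with activation $\sigma$ has the hidden layers

$$\mathbf h^l=\sigma\big(\mathbf a_l\odot(\mathbf h^{l-1}\diamond\mathbf W_l)+\mathbf b_l\big),\qquad l=1,\dots,L,$$

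where $\mathbf h^0=\mathbf x\in I_n$ and $\odot$ is the entrywise product. We study two classes of functions on $I_n$, both with arbitrary widths.

- $\mathcal A_L$ consists of the outputs $\mathbf c\cdot\mathbf h^L+c_0$. This is the class in the theorem of [1].
- $\mathcal M_L$ consists of the outputs $\mathbf h^L\diamond\mathbf w+c_0$ when all scaling coefficients equal $1$. We call these networks *multiplier-free*. They use only additions, sign operations and evaluations of $\sigma$.

Placing networks side by side shows that $\mathcal A_L$ is a vector space and $\mathcal M_L$ is an additive group. The *size* of a network is its number of hidden neurons plus its number of nonzero weights.

A *score* of a hidden layer with neurons $h_i$ is a function

$$\sum_i\big(k_ih_i+\beta_i\operatorname{sign}h_i\big)+b,\qquad k_i\in\mathbb Z,\quad \beta_i,b\in\mathbb R .$$

The next lemma extends a cancellation used in [1].

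**Lemma 3.1.** *If each $h_i$ is repeated at least $|k_i|+2$ times, the score has the form $\mathbf h\diamond\mathbf w+b$.*

*Proof.* Give $|k_i|+1$ copies weights with the sign of $k_i$ (positive if $k_i=0$). Give one copy a weight of the opposite sign, and any other copies weight zero. The signs add up to $k_i$. Since both signs occur, the weights can be chosen to add up to $\beta_i$. ∎

When scaling is allowed, it can absorb a common denominator. So if $g$ is a rational combination of the neurons of one layer, then $\sigma(ag+b)$ is a neuron of the next layer for all real $a,b$.

The inputs cannot be repeated. On $(0,1]^n$ we have $\mathbf x\diamond\mathbf w=\mathbf s\cdot\mathbf x+\sum_iw_i$, where $\mathbf s=\operatorname{sign}\mathbf w\in\{-1,0,1\}^n$. Thus the first layer sees only finitely many directions. On the closed cube, $\mathbf x\diamond(\eta\mathbf s)\to\mathbf s\cdot\mathbf x$ uniformly as $\eta\downarrow0$.

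## 4. Additive Neural Networks with General Activation Functions

Throughout, $1\le p<\infty$ unless stated otherwise.

### 4.1 Universal Approximation Property

Let $L^*$ be the least $L$ for which $\mathcal A_L$ is dense in $L^p(I_n)$, with $L^*=\infty$ if there is none.

**Proposition 4.1.** *Let $\sigma$ be a locally bounded Borel function. Then $\bigcup_L\mathcal A_L$ is dense in $L^p(I_n)$ if and only if $\sigma$ is not a.e. constant. In that case:*

1. *If $\sigma$ is not a.e. a polynomial, then $L^*=\min(n,2)$.*
2. *Suppose $\sigma=P$ a.e., where $P$ is a polynomial of degree $k$ that takes both signs. Then $L^*=3$ if $\sigma=P$ everywhere and $k<n$. Otherwise $L^*=2$.*
3. *If $\sigma=P$ a.e. for a polynomial $P$ that does not take both signs, then $L^*=\infty$.*

The proof rests on two lemmas.

**Lemma 4.2.** *Let $V$ be a family of locally bounded Borel functions on $\mathbb R$. Suppose that, for each $j\ge0$, some member has a nonzero $j$th distributional derivative. Let $g$ be a bounded Borel function on a compact set, and let $F:\mathbb R\to\mathbb R$ be continuous. Then $F(g)$ lies in the $L^p$-closed span of the functions $v(ag+b)$, with $v\in V$ and $a,b\in\mathbb R$. If the members of $V$ are continuous, it lies in their uniformly closed span.*

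*Proof.* Let $\mu$ be a compactly supported finite signed measure with $\int v(at+b)\,d\mu(t)=0$ for all $v,a,b$. By Fubini's theorem, the same holds for $v*\phi$ with $\phi\in C_c^\infty$. Differentiating $j$ times in $a$ at $a=0$ gives

$$(v*\phi)^{(j)}(b)\int t^j\,d\mu=0 .$$

The first factor is nonzero for some $v,\phi,b$. Hence all moments vanish, and $\mu=0$.

The uniform statement now follows from the Hahn–Banach theorem. For the $L^p$ statement, take $\psi\in L^{p'}$ annihilating the span, and let $\mu$ be the image of $\psi\,d\mathbf x$ under $g$. Then $\int\psi F(g)=\int F\,d\mu=0$. ∎

**Lemma 4.3.** *Let $1\le k<n$. The products of at most $k$ bounded Borel functions of the form $\varphi(\mathbf s\cdot\mathbf x)$, with $\mathbf s\in\{-1,0,1\}^n$, do not span a dense subspace of $L^p(I_n)$.*

*Proof.* For each of the finitely many $k$-tuples of directions, choose a nonzero vector $\mathbf v$ orthogonal to all of them. Let $\mathcal D$ be the product of the operators $\partial_{\mathbf v}$. It annihilates every product in question, in the sense of distributions. Take $0\ne\phi\in C_c^\infty((0,1)^n)$. Then $\mathcal D\phi$ is orthogonal to all the products, and its Fourier transform shows that $\mathcal D\phi\ne0$. ∎

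*Proof of Proposition 4.1.* If $\sigma$ is a.e. constant, so is every neuron of the first layer, and hence every network. Density in the other cases is proved along with items 1–3.

**Item 1.** Lemma 4.2 with $V=\{\sigma\}$ puts every continuous function of one coordinate in the closure of $\mathcal A_1$. This settles $n=1$.

In general, it follows that $\mathbf y\cdot\mathbf x$ is an $L^p$ limit of rational combinations $g_m$ of first-layer neurons. By Lemma 4.2, $\cos(g_m+\theta)$ lies in the closure of $\mathcal A_2$. Since the cosine is Lipschitz, so does $\cos(\mathbf y\cdot\mathbf x+\theta)$. These functions span a dense subspace. For $n\ge2$, Lemma 4.3 with $k=1$ shows that $\mathcal A_1$ is not dense.

**Item 2.** Members of $\mathcal A_1$ are a.e. polynomials of degree at most $k$, so $L^*\ge2$.

Let $P$ change sign at $z$. Choose a small $a_0\neq0$ such that $\operatorname{sign}P(z+a_0t)=\operatorname{sign}t$ for $|t|\le n$. For $t\in[0,1]$,

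$$\operatorname{sign}\sigma\big(z+a_0(x_i-t)\big)=\operatorname{sign}(x_i-t)\quad\text{a.e.}$$

Hence, for a box $B=\prod_iB_i\subset I_n$, the count $\nu(\mathbf x)=\#\{i:x_i\notin B_i\}$ is a.e. a score of the first layer. Indicators of boxes span a dense subspace, and $\mathbf 1_B=\mathbf 1_{\{\nu=0\}}$. So $\mathcal A_2$ is dense if the vectors $(\sigma(aj+b))_{j=0}^n$ span $\mathbb R^{n+1}$.

Suppose that they do not. Then some $\mathbf c\ne0$ satisfies

$$\sum_{j=0}^nc_j\,\sigma(aj+b)=0\qquad\text{for all }a,b. \tag{1}$$

For each $a$, the same identity holds for $P$ for almost all $b$, and hence for all $b$. It therefore holds for $\sigma-P$ as well. There are two consequences.

- We have $\sigma=P$ everywhere. Otherwise pick $z_0$ with $\sigma(z_0)\ne P(z_0)$ and $j_0$ with $c_{j_0}\ne0$, and put $b=z_0-aj_0$. For almost every $a$, exactly one term of the identity for $\sigma-P$ is nonzero, which is impossible.
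- We have $k<n$. Differentiating (1) in $a$ at $0$ gives $\sum_jc_jj^i=0$ for $0\le i\le k$. If $k\ge n$, this Vandermonde system forces $\mathbf c=0$.

It remains to treat $\sigma=P$ with $k<n$. On the open cube, each second-layer neuron is a combination of the products in Lemma 4.3. So $\mathcal A_2$ is not dense. On the other hand,

$$\operatorname{sign}\sigma\big(z+a_0(\nu-\tfrac12)\big)=1-2\cdot\mathbf 1_B .$$

Thus $\mathbf 1_B$ is a.e. a score of the second layer. A third-layer neuron $\sigma(a\mathbf 1_B+b)$ with $\sigma(a+b)\ne\sigma(b)$ then gives $\mathbf 1_B\in\mathcal A_3$, up to a null set.

**Item 3.** Here $k=\deg P\ge2$. The preimage of a null set under a nonconstant polynomial $q$ is null. So $\sigma(q)=P(q)$ a.e., and this function has a.e. constant sign. For constant $q$, the function $\sigma(q)$ is constant.

By induction, every neuron of layer $l$ has a.e. constant sign and is a.e. a polynomial of degree at most $k^l$. Hence each $\mathcal A_L$ is finite dimensional in $L^p$.

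The translates of $P$ span all polynomials of degree at most $k$. Therefore $x_i\in\mathcal A_1$, and $g,g^2\in\mathcal A_{L+1}$ for every rational combination $g$ of neurons of layer $L$, up to null sets. The $L^\infty$ closures of the spaces $\mathcal A_L$ are thus nested, and their union is closed under squaring. This union is an algebra containing all polynomials, so it is dense. ∎

### 4.2 Universal Approximation without Multiplications

**Proposition 4.4.** *Let $\sigma$ be locally absolutely continuous. Then $\bigcup_L\mathcal M_L$ is dense in $L^p(I_n)$ if and only if $\sigma$ has no period in $(0,1)$. In that case:*

1. *$\mathcal M_2$ is already dense, unless $\sigma$ is a polynomial that does not take both signs. For such a polynomial, no single $\mathcal M_L$ is dense.*
2. *$\mathcal M_1$ is not dense if $n\ge2$.*
3. *If $1$ is not a period either, the density statements also hold for uniform approximation of continuous functions on $I_n$.*

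The ef-operator at the output sees the signs of the last hidden layer. This is why the identity needs only two hidden layers here.

We first treat networks that make no use of signs. Let $X\subset\mathbb R^d$ be compact. Let $\mathcal T_1$ be the additive group generated by the real constants and the functions $\sigma(x_i+b)$. Let $\mathcal T_{L+1}$ be generated by the real constants and the functions $\sigma(g)$, $g\in\mathcal T_L$. In this subsection, bars denote uniform closures. For $X=I_n$, Section 3 and the continuity of $\sigma$ give $\mathcal T_L\subset\overline{\mathcal M}_L$.

Put

$$\Pi=\{c\in\mathbb R:\ t\mapsto\sigma(t+c)-\sigma(t)\text{ is constant}\}.$$

This is a closed subgroup of $\mathbb R$. It equals $\mathbb R$ only if $\sigma$ is affine, and it is discrete otherwise.

**Lemma 4.5.** *Let $\sigma$ be locally absolutely continuous and not affine. Let $f\in C(X)$ satisfy $f(\mathbf x)=f(\mathbf x')$ whenever $\mathbf x-\mathbf x'\in\Pi^d$. Then $f$ is a uniform limit of members of $\bigcup_L\mathcal T_L$. If $\sigma$ is not a polynomial, then $f\in\overline{\mathcal T}_2$.*

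*Proof.* For $c\in\mathbb R$ and $\theta\in[0,1]$, as $M\to\infty$,

$$\sum_{j=0}^{M-1}\Big[\sigma\Big(t+\frac{(j+\theta)c}{M}\Big)-\sigma\Big(t+\frac{jc}{M}\Big)\Big]\longrightarrow\theta\,[\sigma(t+c)-\sigma(t)]$$

locally uniformly in $t$. For continuous $\sigma'$, this is convergence of Riemann sums. The general case follows by approximating $\sigma'$ in $L^1$, since both sides are bounded by the integral of $|\sigma'|$ between $t$ and $t+c$.

Let $V$ be the real span of the constants and the functions $t\mapsto\sigma(t+b+c)-\sigma(t+b)$. Taking integer combinations of the limit above gives

$$v(x_i)\in\overline{\mathcal T}_1,\qquad v(g)\in\overline{\mathcal T}_{L+1}\qquad(v\in V,\ g\in\overline{\mathcal T}_L). \tag{2}$$

Suppose that $\sigma$ is not a polynomial. Then $V$ satisfies the hypothesis of Lemma 4.2, since otherwise some distribution $\sigma^{(j)}$ would be translation invariant, hence constant.

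The functions $g=\sum_iv_i(x_i)$ with $v_i\in V$ form a real vector space inside $\overline{\mathcal T}_1$. By (2) and Lemma 4.2, $\overline{\mathcal T}_2$ contains the real span of their exponentials $e^g$. This span is a unital algebra. It separates $\mathbf x$ from $\mathbf x'$ unless every function $b\mapsto\sigma(x_i+b)-\sigma(x_i'+b)$ is constant, that is, unless $\mathbf x-\mathbf x'\in\Pi^d$. The Stone–Weierstrass theorem gives $f\in\overline{\mathcal T}_2$.

Now let $\sigma$ be a polynomial of degree $k\ge2$. Then $V$ contains all polynomials of degree less than $k$. By (2), the groups $\overline{\mathcal T}_L$ are nested, and their union is a vector space containing the coordinates. Along with $g$, it contains $g^2$. This follows from (2) if $k\ge3$, and by expanding $\sigma(g)$ if $k=2$. So it contains all polynomials. ∎

*Proof of Proposition 4.4.* If $\sigma$ has a period $c\in(0,1)$, every multiplier-free network satisfies $F(\mathbf x+c\mathbf e_1)=F(\mathbf x)$ for $0<x_1<1-c$. This rules out density. Item 2 follows from Lemma 4.3. The negative part of item 1 follows from the degree bound in the proof of Proposition 4.1(3).

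Now assume that $\sigma$ has no period in $(0,1)$. There are three cases.

**Case 1: some element of $\Pi$ is not a period.** This includes nonconstant affine $\sigma$. Here $\sigma(t)/t$ has a nonzero limit as $|t|\to\infty$. So $\sigma$ is not periodic, and $\operatorname{sign}\sigma(t)=\epsilon\operatorname{sign}t$ for large $|t|$, with a fixed $\epsilon=\pm1$.

Let $g\in\mathcal M_1$, let $F$ be continuous, and let $t_0<\dots<t_M$ be a grid covering the range of $g$. For an integer $m$, the function

$$F(t_0)+\sum_{j=1}^M\big(F(t_j)-F(t_{j-1})\big)\,\frac{1+\epsilon\operatorname{sign}\sigma\big(m(g-t_j)\big)}2 \tag{3}$$

belongs to $\mathcal M_2$. For large $m$, at each point at most one of the fractions differs from $\mathbf 1_{\{g>t_j\}}$, and all of them lie in $[0,1]$. Refining the grid gives $F(g)\in\overline{\mathcal M}_2$. The same then holds for $g\in\overline{\mathcal M}_1$.

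Hence $\overline{\mathcal M}_2$ contains the algebra spanned by the functions $e^g$, $g\in\mathcal T_1$. This algebra separates points because $\sigma$ is not periodic, so it is dense in $C(I_n)$.

**Case 2: $\sigma$ is a polynomial of degree at least two that changes sign at $z$.** Choose $\eta>0$ and $\epsilon=\pm1$ with $\operatorname{sign}\sigma(z+t)=\epsilon\operatorname{sign}t$ for $|t|\le2\eta$. In (3), use a grid of $[-\eta,\eta]$ and replace $m(g-t_j)$ by $z+g-t_j$. This gives $F(g)\in\overline{\mathcal M}_2$ whenever $g\in\overline{\mathcal M}_1$ and $\sup|g|<\eta$.

By (2), $g$ can be a small multiple of any linear function. So $\overline{\mathcal M}_2$ contains the span of the functions $e^{\mathbf y\cdot\mathbf x}$, which is dense in $C(I_n)$.

**Case 3: all other $\sigma$.** Now $\sigma$ is not affine, and $\Pi$ consists of periods. Lemma 4.5 applies to every continuous function that vanishes on the boundary of $I_n$, and these are dense in $L^p$. If $1$ is not a period, it applies to every continuous function. ∎

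### 4.3 Computational Efficiency

The size of a multiplier-free network bounds its number of operations, up to a constant factor. We now determine the size needed for a given accuracy.

Write $r=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. Let $\mathcal H^r$ be the set of functions on $I_n$ whose derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ are $\alpha$-Hölder with constant $1$. Constants $C$ and implied constants depend only on $\sigma,n,r,p$.

**Proposition 4.6.**

1. *Let $\sigma$ be Lipschitz on $\mathbb R$, of class $C^2$ outside a locally finite set, and without a period in $(0,1]$. For every $f\in\mathcal H^r$ and $N\ge1$, there is a multiplier-free network $F$ of size at most $N$ with*
$$\|f-F\|_{L^p(I_n)}\le CN^{-2r/n}.$$
*For the identity and ReLU, the bound holds in the uniform norm.*
2. *Let $\sigma$ be piecewise polynomial with finitely many pieces. For every $N$, some $f\in\mathcal H^r$ has $L^1$ distance at least $C^{-1}N^{-2r/n}$ from all networks of size at most $N$. This remains true if scaling coefficients and ordinary inner products are allowed.*

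Part 1 covers the identity, ReLU, leaky ReLU, the sigmoid, tanh, softplus, ELU and GELU. Its proof needs three lemmas, in which $\sigma$ is as in part 1. Such a $\sigma$ is of one of three types:

- *curved*: $\sigma$ is $C^2$ with $\sigma''\ne0$ on some open interval $U$;
- *kinked*: $\sigma$ is piecewise linear, and its slope jumps by $\Delta\ne0$ at an isolated point $z$;
- *affine*: $\sigma(t)=\lambda(t-z)$ with $\lambda\ne0$.

For the first two types, fix $\delta_1\in(0,1]$ with $\Pi\cap(0,2\delta_1]=\emptyset$. A non-affine Lipschitz function is not a polynomial. So Lemma 4.5 approximates every continuous function on $[-\delta_1,\delta_1]$ by members of $\mathcal T_2$, and these are Lipschitz. For the affine type, put $\delta_1=1$.

A *module* is a layered network with real inputs $\mathbf u$. Its first neurons are $\sigma(\mathbf s\cdot\mathbf u+b)$ with $s_i\in\{-1,0,1\}$. Its later neurons apply $\sigma$ to scores, and its outputs are scores. All integer coefficients are bounded by a constant. By Section 3, a module with one output agrees on $(0,1]^n$ with a multiplier-free network of comparable size.

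Modules are composed by substituting output scores for inputs. Below, a score with an unbounded number of terms always feeds a bounded number of neurons. Sizes therefore add, up to a constant factor.

We will fix constants $0<4\rho<\tau\le\delta_1/2$. A number $u$ *represents* a bit $\beta$ with error $\varepsilon$ if $|u-\tau\beta|\le\varepsilon$. It is *valid* if the error is at most $\rho$. Negation is the map $u\mapsto\tau-u$.

**Lemma 4.7 (gates).** *For suitable $\tau$ and $\rho$, the following modules exist and have bounded size. In items 1–3, the inputs represent bits with error $\varepsilon\le\rho$.*

1. *For each $\theta\in[-1,1]$, a one-layer module $G_\theta$ with $|G_\theta(u)-\theta\beta|\le C\varepsilon$, and with $|G_\theta|\le C$ on $\mathbb R$.*
2. *An AND gate with output error $C\varepsilon$. If one input represents $0$, the output represents $0$ with this error for every real value of the other input.*
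3. *A restoring module $R$ that keeps the bit and has output error $\varepsilon^2/(2\rho)$. In particular, $j$ applications give error at most $2^{-2^j}$.*
4. *A module $T$ with the following property. For every binary word $\beta_0\dots\beta_M$ there is $\theta\in[-1,1]$ such that, if $|u-\theta|\le C^{-M-1}$, each iterate $T^j(u)$, $0\le j\le M$, validly represents $\beta_j$.*

*Proof.* First let $\sigma$ be curved or kinked.

If $c\notin\Pi$, the function $b\mapsto\sigma(b+c)-\sigma(b)$ is continuous and nonconstant on some compact interval. Differences of its values there fill $[-1/m,1/m]$ for some integer $m$. So for each $\theta\in[-1,1]$ there are $b,b'$ in that interval for which

$$G_{c,\theta}(u)=m\big[\sigma(u+b)-\sigma(b)-\sigma(u+b')+\sigma(b')\big] \tag{4}$$

maps $0$ to $0$ and $c$ to $\theta$. It is bounded and Lipschitz on $\mathbb R$, uniformly in $\theta$. Taking $G_\theta=G_{\tau,\theta}$ proves item 1.

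Take $\tau$ small. Let $b_0\in U$ in the curved case, and $b_0=z+\tau/2$ in the kinked case. Put

$$Y(u)=\sigma(b_0+u)+\sigma(b_0-u)-2\sigma(b_0),\qquad\gamma=Y(\tau).$$

Then $|Y(u)|\le Cu^2$. Moreover $\gamma=\tau^2\sigma''(\xi)$ for some $\xi\in U$ in the curved case, and $\gamma=\Delta\tau/2$ in the kinked case. Thus $\gamma$ is small and nonzero, so $\gamma\notin\Pi$. With $b_1=b_0-\tau$, define

$$\mathrm{AND}(u,u')=G_{\gamma,\tau}\big(\sigma(u+u'+b_1)-\sigma(u+b_1)-\sigma(u'+b_1)+\sigma(b_1)\big).$$

This function is Lipschitz on $\mathbb R^2$, vanishes on both axes, and equals $\tau$ at $(\tau,\tau)$. Item 2 follows.

The Lipschitz function $R_0=G_{\gamma,\tau}\circ Y$ satisfies $|R_0(u)|\le Cu^2$ and $R_0(\tau)=\tau$. Put

$$R(u)=\tau-R_0\big(\tau-R_0(u)\big).$$

For some constant $C_0$,

$$|R(u)|\le C|R_0(u)|\le C_0u^2,\qquad |R(u)-\tau|\le C|\tau-R_0(u)|^2\le C_0|u-\tau|^2 .$$

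Choosing $\rho<\min(\tau/4,1/(2C_0))$ proves item 3.

Let $H_\beta=[\tau\beta-\rho/2,\tau\beta+\rho/2]$. By Lemma 4.5, some fixed Lipschitz module $T$ is below $-\rho$ at the left endpoints of $H_0,H_1$ and above $\tau+\rho$ at their right endpoints. Then $T(H_\beta)\supset H_0\cup H_1$ for both $\beta$. Taking preimages backwards along the word gives $\theta$ with $T^j(\theta)\in H_{\beta_j}$ for all $j\le M$. The Lipschitz bound gives item 4.

For affine $\sigma$, one layer provides any real multiple of $\operatorname{sign}(u-t)$. It also provides $\Lambda u$ for any $\Lambda\in\lambda\mathbb Z$. Take

$$G_\theta(u)=\tfrac\theta2\big(1+\operatorname{sign}(u-\tfrac\tau2)\big),\qquad R=G_\tau,\qquad \mathrm{AND}(u,u')=G_\tau\big(G_\tau(u)+G_\tau(u')-\tau\big).$$

These gates are exact on valid inputs. Finally, take $T(u)=\Lambda(u-G_\tau(u))+\tau/2$ with $\Lambda\rho\ge2\tau$. It has the same covering property and is Lipschitz on each of the two intervals of valid signals. ∎

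A gate preceded by a bounded number of copies of $R$ maps valid inputs to a valid output. Using $R$ and the one-layer module $G_\tau$, a valid bit can be delayed by any number $d\ge C$ of layers at cost $O(d)$. Hence Boolean circuits of polynomial size are simulated by modules of polynomial size.

**Lemma 4.8 (memory).**

1. *Every Boolean function of $2m$ valid bits is computed, with valid output, by a module of size $O(2^m)$.*
2. *Fix a constant $A$. After a single expense of size $O(2^m)$, a string of $m$ valid bits can be reproduced at any layer between $Cm$ and $A2^m$, at a further cost of $O(m^2)$ each time.*

*Proof.* Assign a binary word of length $O(2^m)$ to each address $\mathbf a\in\{0,1\}^m$. Let $D$ be a fixed multiple of the depth of $T$. We build a module of size $O(2^m)$ that reads a valid address and, after $O(m)$ layers, emits the letters of its word, one every $D$ layers.

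Repeat each letter $D/\operatorname{depth}(T)$ times, and let $\theta_{\mathbf a}$ be the number that Lemma 4.7(4) gives for the resulting word. Apply $R$ to each address bit $m+j_0$ times, where $j_0$ is a constant. Next compute the indicators $u_{\mathbf a}$ of all addresses by a binary tree of AND gates, carrying the unused bits with $G_\tau$. The tree has $O(2^m)$ gates and depth $O(m)$.

The score $\sum_{\mathbf a}G_{\theta_{\mathbf a}}(u_{\mathbf a})$ differs from the selected number by at most

$$C^m\,2^{-2^{m+j_0}}.$$

For large $j_0$, this is below the tolerance $C^{-O(2^m)}$ in Lemma 4.7(4). Iterating $T$ on this score emits the word.

For item 1, split the input into two addresses $\mathbf a,\mathbf a'$. Assign to $\mathbf a$ its row of the truth table. Assign to $\mathbf a'$ the word with a single $1$, in position $\mathbf a'$. Emit the two words in parallel. Starting from $s=0$, update $s\leftarrow s\vee(\beta\wedge\beta')$ for each pair of letters. For large $D$, an update fits into $D$ layers and has bounded size.

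For item 2, assign to each address its own periodic repetition. A complete copy is emitted within $O(m)$ layers before the requested layer. Delaying its letters to that layer costs $O(m^2)$. ∎

**Lemma 4.9 (reading the input).** *For every $K\ge2$, there is a module of size $K^{O(1)}$ with the following property. For all $t\in[0,1]$ outside a set of measure $C2^{-K}$, it validly outputs the $K$ binary digits of a number $\tilde t\in[0,1)$ with $|t-\tilde t|\le C2^{-K}$.*

*Proof.* We may assume that $K$ is large.

**Step 1: a comparator.** Fix $\eta>0$, and let $u(t)$ be any Borel signal. We construct a module of size $O(K)$ whose output is valid whenever $|u(t)|\le\delta_1$, except for $t$ in a set of measure at most $4^{-K}$. The output represents $1$ if $u\ge\eta$, and $0$ if $u\le-\eta$.

For affine $\sigma$, the module $G_\tau(G_\tau(u+\tau/2)-\tau/4)=\tau\mathbf 1_{\{u>0\}}$ does this with no exceptions.

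Otherwise, let $Z_0=(-\eta,\eta)$, and let $Z_1,Z_2$ be disjoint open intervals in $(\rho,\tau-\rho)$. Lemma 4.5 gives fixed modules $B_i:[-\delta_1,\delta_1]\to[-\rho,\tau+\rho]$ whose output is a valid $0$ to the left of $Z_i$ and a valid $1$ to its right.

Apply $B_0$, followed by $2K$ modules chosen from $B_1,B_2$. Both of these preserve valid bits, and $B_i$ makes every signal outside $Z_i$ valid. At each stage, consider the points $t$ whose signal is still invalid. For one of $i=1,2$, at most half of them, in measure, have their signal in $Z_i$. Choosing that $B_i$ halves the exceptional measure.

Steps 2 and 3 prove the lemma on a fixed short interval $[0,\delta]$.

**Step 2: the curved type.** For $\lambda\in\{\frac12,1,2\}$, choose an integer $m$ and $b,b'\in U$ with $m(\sigma'(b)-\sigma'(b'))=\lambda$. The right side of (4) then defines a module $\kappa_\lambda$ with $\kappa_\lambda(0)=0$ and $\kappa_\lambda'(u)=\lambda+O(|u|)$ near $0$. For a small constant $\delta_0$, the iterates satisfy

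$$\begin{aligned}
(\kappa_{1/2}^j)'(u)&\in2^{-j}\,[\tfrac12,2]&&\text{if }|u|\le\delta_0,\\
\kappa_2^j(u)&\in2^ju\,[\tfrac12,2]&&\text{if }2^j|u|\le\delta_0,\\
|\kappa_1^j(u)-u|&\le Cju^2&&\text{if }j|u|\le\delta_0 .
\end{aligned}\tag{5}$$

Each line follows by induction. Step $i$ contributes a relative factor $1+O(|u_i|)$, where $u_i$ is the current point of the orbit, and in each case $\sum_i|u_i|=O(\delta_0)$.

Let $\delta$ be a power of two with $6\delta\le\min(\delta_0,\delta_1)$. Put $d_j=(3/4)^j\delta$ and $E=\kappa_{1/2}^{2K}$. Compute the small signal $E(t)$ once and carry it along with $\kappa_1$. The construction will have $O(K^2)$ layers, so by (5) the carried value has error $O(K^216^{-K})$.

For $0\le j<3K$, we produce bits $\beta_j$ and numbers

$$c_0=0,\qquad c_{j+1}=c_j+(2\beta_j-1)d_j/4,$$

while maintaining $|t-c_j|\le d_j$.

Suppose the earlier bits are available. Restore them and use the modules $G_\theta$ to form $c_j$ with error at most $16^{-K}$. Apply $E$, and subtract the result from the carried value. By (5), the difference is

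$$w=4^{-K}\big(\xi\,(t-c_j)+e\big),\qquad \xi\in[\tfrac12,2],\quad |e|\le CK^24^{-K}\le d_j/8 .$$

The last inequality holds because $d_j\ge\delta(27/64)^K$.

Choose $i=O(K)$ with $2^i4^{-K}d_j\in(\delta/2,\delta]$. Then $|\kappa_2^i(w)|\le6\delta$. If $|t-c_j|\ge d_j/2$, then $\kappa_2^i(w)$ has the sign of $t-c_j$ and modulus at least $\delta/32$. Let $\beta_j$ be the output of the comparator on this signal, with $\eta=\delta/32$.

If $\beta_j=1$, then $-d_j/2<t-c_j\le d_j$, so $|t-c_{j+1}|\le d_{j+1}$. The case $\beta_j=0$ is symmetric.

Each round takes $O(K)$ layers. At the end $|t-c_{3K}|\le2^{-K}$, outside a set of measure $3K4^{-K}$. A Boolean circuit computes the digits of $c_{3K}$ from the bits.

**Step 3: the kinked and affine types.** Fix $\Lambda\ge2$ in $\Delta\mathbb Z$ or in $\lambda\mathbb Z$, respectively, and an integer $q\ge\Lambda$. Take $c>0$ small and put $\delta=qc$.

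In the kinked case, the ramp

$$\psi(u)=\Lambda\min(\max(u,0),c)$$

equals $(\Lambda/\Delta)[\sigma(z+u)-\sigma(z+u-c)]$ plus a constant on $[-\delta,\delta]$. It is therefore a module there. In the kinked and affine cases, respectively, define

$$S(u)=\sum_{j=0}^{q-1}(-1)^j\psi(u-jc),\qquad S(u)=\Lambda u-\frac{\Lambda c}2\sum_{j=1}^{q-1}\big(1+\operatorname{sign}(u-jc)\big).$$

In both cases, $S$ maps $[0,\delta]$ into itself and is affine with slope $\pm\Lambda$ on each interval $(jc,(j+1)c)$.

The iterate $S^i$ has at most $q^i$ affine pieces, with slopes $\pm\Lambda^i$. Put $\varepsilon=(2q)^{-K}$. Outside a set of measure $2\varepsilon(q+1)q^K=O(2^{-K})$, all the points $S^i(t)$, $i<K$, are at distance at least $\varepsilon$ from the multiples of $c$.

For such $t$, we can decide whether $S^i(t)>jc$. In the affine case, use the exact comparator. In the kinked case, apply $\psi$ to $S^i(t)-jc$ a total of $O(K)$ times. This gives exactly $0$ or $\Lambda c$, and $G_{\Lambda c,\tau}$ turns the result into a valid bit.

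We now know which affine branch of $S$ is used at each of the $K$ steps. The composition of their inverses maps $S^K(t)$ to $t$ and has slope $\pm\Lambda^{-K}$. Its value at $0$ is therefore within $\delta2^{-K}$ of $t$. A Boolean circuit of polynomial size computes that value to accuracy $2^{-K}$, with the finitely many coefficients rounded to $O(K)$ digits.

**Step 4: the whole interval.** Put $t_j=j\delta/3$. For each $0\le j\le3/\delta$, Proposition 4.4(3) gives a fixed network on $[0,1]$ that is bounded by $\delta_1$, is at least $\delta_1/2$ on $[t_j,t_{j+1}]$, and is at most $-\delta_1/2$ outside $[t_{j-1},t_{j+2}]$. The comparator turns its output into a flag. Outside a set of measure $O(4^{-K})$, all flags are valid and at least one equals $1$. If flag $j$ equals $1$, then $t-t_{j-1}\in[0,\delta]$.

Run the local module on every $t-t_{j-1}$, and take the AND of each of its outputs with flag $j$. Outside its interval, a local module may output arbitrary real numbers. Lemma 4.7(2) turns these into valid zeros. A Boolean circuit selects the first flagged result, adds $t_{j-1}$, and rounds into $[0,1)$. ∎

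*Proof of Proposition 4.6.* **Part 1.** Let $J$ be large, and put $m=\lceil nJ/2\rceil$ and $K=\lceil(rp+1)J\rceil$. We construct a module of size $O(2^m)$ with error $O(2^{-Jr})$.

Apply Lemma 4.9 to each coordinate. Outside a set of measure $C2^{-K}$, this gives the digits of a point $\tilde{\mathbf x}$ with $|f(\mathbf x)-f(\tilde{\mathbf x})|\le C2^{-Jr}$.

For a half-open dyadic cube $Q$ of side $2^{-j}$, let $P_Q$ be the Taylor polynomial of $f$ of degree $k$ at its lower corner $\mathbf x_Q$. Then $|f-P_Q|\le C2^{-jr}$ on $Q$. Let $Q'$ be the parent of $Q$, with $P_{Q'}=0$ when $j=0$. In the variable $2^j(\mathbf x-\mathbf x_Q)$, the polynomial $P_Q-P_{Q'}$ has coefficients $O(2^{-jr})$, by equivalence of norms.

For $j\le J$, round these coefficients to multiples of $2^{-\lceil Jr\rceil-(J-j)}$. Each then takes $O(J-j+1)$ bits. By telescoping, the rounded polynomials of the $J+1$ cubes containing $\tilde{\mathbf x}$ add up to $f(\tilde{\mathbf x})+O(2^{-Jr})$.

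Each coefficient bit at level $j$ is a Boolean function of $nj$ digits of $\tilde{\mathbf x}$. By Lemma 4.8(1), all these bits are computed with total size

$$C\sum_{j=0}^J(J-j+1)\,2^{nj/2}=O(2^m).$$

Place these $O(J^2)$ modules so that they all end in one layer, at depth $O(2^m)$, and all start at least $Cm$ layers after the input has been read. The $nK$ digits of $\tilde{\mathbf x}$ form a bounded number of strings of length $m$. Lemma 4.8(2) supplies them at every starting layer and at the common final layer, at total cost $O(2^m)+J^{O(1)}$.

A Boolean circuit of size $J^{O(1)}$ evaluates the sum of the polynomials and clips it to $[-1,1]$. It rounds the result to the form $-1+\sum_{i=0}^K\beta_i2^{-i}$. Restore the signals $u_i$ of these bits $K$ times, and output

$$F=-1+\sum_{i=0}^KG_{2^{-i}}(u_i).$$

Outside the exceptional set, $|f-F|\le C2^{-Jr}$. Everywhere, $|F|\le CJ$ by Lemma 4.7(1). Hence

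$$\|f-F\|_p\le C2^{-Jr}+CJ2^{-K/p}\le C2^{-Jr}.$$

The size is $O(2^{nJ/2})$. Taking the largest $J$ allowed by $N$ proves the bound. For bounded $N$, the zero network suffices.

For the identity and ReLU, the input can be read with no exceptional set. The first-layer neuron $u=\sigma(x_i\diamond1-1)$ equals $x_i$ if $x_i>0$, and is nonpositive if $x_i=0$. Repeat the step

$$\beta=\mathbf 1_{\{u>1/2\}},\qquad u\leftarrow2u-\beta$$

$K$ times. For ReLU, $\beta=\operatorname{sign}\sigma(u-\frac12)$. For the identity, $\beta$ comes from the exact comparator. In both cases $\sigma(u)=u$ carries the remainder exactly. With $K=\lceil(r+1)J\rceil$, the error bound now holds at every point of $I_n$.

**Part 2.** We use the theorem of Goldberg and Jerrum [17]: if membership in a family of sets with $v$ real parameters is decided by at most $s$ arithmetic operations and comparisons, then the family has VC dimension $O(vs)$.

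For a fixed layout of size $N$, the sets $\{F>0\}$ therefore have VC dimension at most $d=\lceil CN^2\rceil$. There are at most $(2N)^{CN}$ layouts. By Sauer's lemma, the number of patterns of $\mathbf 1_{\{F>0\}}$ on any $M$ points is at most

$$(2N)^{CN}(eM/d)^d\le e^{M/16},$$

provided that $M\ge C_1N^2$ for a large constant $C_1$. Take the least such $M$ of the form $q^n$.

Fix a nonzero $\phi\in C_c^\infty((0,1)^n)$ with $\phi\ge0$. For independent uniform signs $\epsilon_{\mathbf i}$, put

$$f_\epsilon(\mathbf x)=c\,q^{-r}\sum_{\mathbf i\in\{0,\dots,q-1\}^n}\epsilon_{\mathbf i}\,\phi(q\mathbf x-\mathbf i).$$

For a small constant $c>0$, all these functions lie in $\mathcal H^r$. For each $\epsilon$, choose any network $F_\epsilon$ of size at most $N$.

Fix $\mathbf y\in(0,1)^n$ and consider the $M$ points $(\mathbf i+\mathbf y)/q$. By Hoeffding's inequality, a given pattern disagrees with $\epsilon$ in fewer than $M/4$ places with probability at most $e^{-M/8}$. So with probability at least $1/2$, every network pattern disagrees with $\epsilon$ in at least $M/4$ places. At each such point, the error is at least $cq^{-r}\phi(\mathbf y)$. Integrating over $\mathbf y$ gives

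$$\mathbb E\,\|f_\epsilon-F_\epsilon\|_1\ge\tfrac18\,c\,q^{-r}\|\phi\|_1\ge C^{-1}N^{-2r/n}.$$

The networks $F_\epsilon$ were arbitrary, so some $f_\epsilon$ is this far from all of them. ∎

## 5. Conclusion

We have answered the question of Afrasiyabi et al. for all locally bounded Borel activations and determined the minimal depth for each of them. We have also shown that the remaining multiplications in their architecture can be removed. For the identity, ReLU, and every other nonconstant Lipschitz activation with finitely many polynomial pieces, the worst-case $L^p$ error on $\mathcal H^r$ is $\Theta(N^{-2r/n})$, with or without multiplications.

The results have three limits. First, the multiplier-free criterion assumes local absolute continuity. Second, the rate is proved in the uniform norm only for the identity and ReLU, and is proved optimal only for piecewise polynomial activations. Third, as for conventional networks at this rate [11, 12], the parameters need a precision that grows with $N$. The bound therefore counts operations on real numbers and not bit operations.
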